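\documentclass[sigconf,screen,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\IPM}{\operatorname{IPM}}

\begin{document}

\title{A variance proof of the generalization bound for causal effects on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When units interfere through a network, the error of an estimated causal effect cannot be read from the data. Cai, Yang, Chen, Yan and Hao bound it by a reweighted factual loss and an Integral Probability Metric (IPM). We give a shorter, self-contained proof of their main theorem. The outcome noise and half of the effect error are consecutive terms of one telescoping sum, whose total is the counterfactual loss and whose last term is a mean square. Dropping that term and applying the definition of the IPM finishes the proof. The argument needs no smoothness of the representation and lowers the constant in the theorem from $4$ to $2$, which is optimal.
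\end{abstract}

\maketitle

\section{Introduction}
A vaccine protects both the person who receives it and that person's contacts. In such problems a unit is exposed to a pair of treatments, its own and a summary of its neighbors', and an individual treatment effect (ITE) compares the outcomes under two such pairs. Judging an ITE estimator raises two difficulties. First, models are fitted to \textit{outcomes}, while the error of interest concerns \textit{differences of outcomes}. Second, the observed treatments \textit{depend on the features}, so the model is fitted and evaluated under different distributions.

Cai et al.\ \cite[Theorem 1]{cai} address both with the bound
\begin{equation}\label{eq:cai}
\frac{\epsilon_{PEHE}}{4}\leq\epsilon_{CF}-\sigma_Y
\leq\epsilon_F^\eta+B_\Phi\IPM_G(P,Q)-\sigma_Y,
\end{equation}
whose terms are defined in Section \ref{sec:setup}. Following \cite{shalit}, they split an effect error into two outcome errors and bound each separately. This split can be avoided. The two treatment pairs in $\epsilon_{PEHE}$ are independent draws from one distribution, so $\epsilon_{PEHE}/2$ is already a variance: it is the between-treatment variance of the prediction residual. The noise $\sigma_Y$ is the within-treatment variance of the same residual, and $\epsilon_{CF}$ is its second moment. The first inequality thus holds because a variance is at most a second moment.

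This paper makes three contributions. \textit{First}, we prove all of Eq.~\eqref{eq:cai} from one telescoping sum and the definition of the IPM, with no auxiliary lemma. \textit{Second}, the same lines give the constant $2$ and the exact gap in the first inequality. \textit{Finally}, we show that $2$ cannot be improved. The proof in \cite{cai} is also elementary, so the saving is in steps rather than in advanced tools; Section \ref{sec:revisit} says which steps.

\section{RELATED WORK}
\textbf{Bounds on independent data}. Shalit et al.\ \cite{shalit} bound the ITE error for a binary treatment by factual losses and an IPM. Johansson et al.\ \cite{joh18,joh22} add sample weights. Bellot et al.\ \cite{bellot} treat dosages, using an IPM between a joint distribution and the product of its marginals. These works bound the effect error for two fixed treatments by the two outcome errors. Our IPM step is theirs, and we claim nothing new for it.

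\textbf{Bounds on network data}. The exposure model is that of Forastiere et al.\ \cite{fora}. Zhao et al.\ \cite{zhao} give a weighted IPM bound under interference and control the effect error for selected treatment pairs. Lin et al.\ \cite[Theorem E.6]{lin} give a bound on graphs in the binary form of \cite{shalit}. Cai et al.\ \cite{cai} average over both treatment pairs, and our proof exploits this averaging. We know of no earlier proof of their theorem other than their own.

\textbf{Effect errors as variances}. Our telescoping sum is the classical analysis of variance, or law of total variance. Writing a variance as half the mean squared difference of two independent copies is also classical \cite{hoeffding}. The closest causal use of these ideas that we know is by Carranza et al.\ \cite[Propositions 1 and 2]{carranza}. For contextual bandits, they express the excess risk of the $R$-loss \cite{nie} as the variance of the model error across actions, and bound the resulting misspecification error by that of the squared loss. What we add is the observation that the quantities in Eq.~\eqref{eq:cai} are the terms of such a decomposition.

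\section{PROBLEM SETUP}\label{sec:setup}
We keep the setting of \cite{cai}. We fix notation, then define the errors to be compared and state the hypothesis of the bound.

\subsection{Notations}
Let $\bx$ collect the features of a unit and of its neighbors. Let $a=(t,z)\in\mathcal A=\{0,1\}\times[0,1]$ consist of the unit's treatment and its neighborhood exposure, and let $y(a)\in\mathbb R$ be the potential outcome. We write $p$ for the distribution of the data, and
\[
m(\bx,a)=\E[y(a)\mid\bx],\qquad v(\bx,a)=\Var(y(a)\mid\bx).
\]
A representation $\Phi$ maps features into a space $\mathcal R$, and a hypothesis $h:\mathcal R\times\mathcal A\to\mathbb R$ predicts outcomes. All functions and conditional distributions are measurable.

Balancing weights $w_\eta$ define the conditional distribution $q_\eta(\bx|a)\propto w_\eta(a,\bx)p(\bx|a)$. In \cite{cai} they are inverses of estimated joint propensity scores; here any conditional distribution $q_\eta$ will do. Let $P$ and $Q$ be the distributions of $(\Phi(\bx),a)$ under $p(\bx)p(a)$ and $q_\eta(\bx|a)p(a)$, respectively. In the notation of \cite{cai},
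\[
P=p_\Phi(r)p(t,z),\qquad Q=q_{\Phi,\eta}(r|t,z)p(t,z).
\]
For a family $G$ of real functions on $\mathcal R\times\mathcal A$, put
\[
\IPM_G(P,Q)=\sup_{g\in G}|\E_Pg-\E_Qg|\in[0,\infty],
\]
omitting any $g$ for which the difference is undefined.

\subsection{Target Estimands And Assumptions}
The ITE of $a$ against $a'$ and its estimate are
\begin{align*}
\tau^{a,a'}(\bx)&=m(\bx,a)-m(\bx,a'),\\
\hat\tau^{a,a'}(\bx)&=h(\Phi(\bx),a)-h(\Phi(\bx),a').
\end{align*}
Main, spillover and total effects correspond to particular choices of $a$ and $a'$.

\begin{definition}[Losses \cite{cai}]
Let $\ell(\bx,a)=\E[(h(\Phi(\bx),a)-y(a))^2\mid\bx]$. The reweighted factual loss, counterfactual loss, outcome noise and Precision in Estimation of Heterogeneous Effect are
\begin{align*}
\epsilon_F^\eta&=\E_{p(a)}\E_{q_\eta(\bx|a)}\,\ell(\bx,a),\\
\epsilon_{CF}&=\E_{p(a)p(a')}\E_{p(\bx|a')}\,\ell(\bx,a)
=\E_{p(\bx)p(a)}\,\ell(\bx,a),\\
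\sigma_Y&=\E_{p(\bx)p(a)}\,v(\bx,a),\\
\epsilon_{PEHE}&=\E_{p(\bx)p(a)p(a')}
\big(\hat\tau^{a,a'}(\bx)-\tau^{a,a'}(\bx)\big)^2.
\end{align*}
\end{definition}
The two forms of $\epsilon_{CF}$ agree because $p(\bx|a')$ averages to $p(\bx)$. The formula for $\sigma_Y$ is the one in \cite[Appendix B]{cai}. We take $\sigma_Y<\infty$, since otherwise Eq.~\eqref{eq:cai} has no meaning.

\begin{assumption}[The loss is a test function]\label{as:test}
There are $B_\Phi>0$ and $g_*\in G$ with $\ell(\bx,a)=B_\Phi\,g_*(\Phi(\bx),a)$ for all $\bx,a$.
\end{assumption}
The hypothesis of \cite{cai} is that $\Phi$ has an inverse $\Psi$ and that $\ell(\Psi(r),a)/B_\Phi$ belongs to $G$. This function serves as $g_*$. That hypothesis is worded for each fixed $a$, but the proof in \cite[Appendix A]{cai} takes test functions of both arguments, as we do. If one knows only that each section $g_*(\cdot,a)$ lies in a family $G_0$ on $\mathcal R$, then Assumption \ref{as:test} holds with $G$ the family of functions whose sections all lie in $G_0$. Section \ref{sec:example} shows that test functions must be allowed to depend on $a$.

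Cai et al.\ also assume neighborhood interference, unconfoundedness, consistency and overlap. These justify the notation $y(a)$ and connect $m$ and $\epsilon_F^\eta$ to observed outcomes. The inequalities make no further use of them.

\section{Method}
Section \ref{sec:revisit} compares the existing derivation with ours. Section \ref{sec:bound} states the bound, and Section \ref{sec:shift} explains its constant. The proofs are in the appendices.

\subsection{Revisiting the Existing Derivation}\label{sec:revisit}
After rewriting $\epsilon_{CF}$ as above, the proof in \cite[Appendices A and B]{cai} takes four steps:
\begin{enumerate}
\item It bounds $\epsilon_{CF}-\epsilon_F^\eta$ by an IPM on the feature space.
\item It moves that IPM to $\mathcal R$ by a change of variables, with $\Phi$ assumed invertible and twice differentiable.
\item It splits $\epsilon_{PEHE}$ into two integrals by the inequality $(\alpha+\beta)^2\leq2\alpha^2+2\beta^2$.
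\item It evaluates these integrals in a separate expansion of $\epsilon_{CF}$ into bias, noise and a vanishing cross term.
\end{enumerate}
We keep step (1) but take it directly on $\mathcal R$. Since $P$ and $Q$ are the distributions of $(\Phi(\bx),a)$, no density has to be transformed, and step (2) goes away. Step (3) is not needed at all. It loses a factor of two by allowing the two outcome errors to be opposite, whereas errors that are independent and identically distributed given $\bx$ have a nonnegative mean product. The content of step (4) survives only as the formula for a variance, second moment minus squared mean. The same formula evaluates $\epsilon_{PEHE}$, so a single display, Eq.~\eqref{eq:tele}, replaces steps (3) and (4).

\subsection{Generalization Bound from One Residual}\label{sec:bound}
Let $b(\bx)=\E_{p(a)}[h(\Phi(\bx),a)-m(\bx,a)]$ be the prediction error at $\bx$ averaged over treatments. We call it the baseline error.

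\begin{theorem}\label{th:main}
Under Assumption \ref{as:test},
\begin{equation}\label{eq:main}
\frac{\epsilon_{PEHE}}{2}\leq\epsilon_{CF}-\sigma_Y
\leq\epsilon_F^\eta+B_\Phi\IPM_G(P,Q)-\sigma_Y.
\end{equation}
Moreover, whenever $\epsilon_{CF}<\infty$, even without Assumption \ref{as:test},
\begin{equation}\label{eq:identity}
\epsilon_{CF}=\sigma_Y+\tfrac12\epsilon_{PEHE}+\E_{p(\bx)}[b(\bx)^2].
\end{equation}
\end{theorem}

Since $\epsilon_{PEHE}\geq0$, Theorem \ref{th:main} contains both inequalities of Eq.~\eqref{eq:cai}, for every choice of weights, representation and hypothesis allowed in \cite{cai}. The right-hand side is unchanged, so the training objective of \cite{cai} is unchanged, while the resulting bound on $\epsilon_{PEHE}$ is halved.

\subsection{Another Perspective: Shifting the Baseline}\label{sec:shift}
Subtracting a function of the representation alone from $h$ changes the predicted outcomes but none of the estimated effects. This freedom accounts for the whole gap in the first inequality. We write $\epsilon_{CF}(h)$ and $\epsilon_{PEHE}(h)$ to show the dependence on $h$.

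\begin{theorem}\label{th:shift}
Suppose that $\Phi$ has a measurable inverse $\Psi$ and that $\epsilon_{CF}(h)<\infty$. Then
\[
\frac{\epsilon_{PEHE}(h)}{2}=\min_c\ \epsilon_{CF}(h-c)-\sigma_Y,
\]
where $c:\mathcal R\to\mathbb R$ ranges over functions with $\E_{p(\bx)}[c(\Phi(\bx))^2]<\infty$, and $(h-c)(r,a)=h(r,a)-c(r)$.
\end{theorem}

Thus every such hypothesis has the same effect estimates as one for which the first inequality of Eq.~\eqref{eq:main} is an equality.

\section{EXAMPLE}\label{sec:example}
We test the bound on an instance where every term can be computed. Let $s=s(\bx)\in\{0,1\}$ be a feature that is a fair bit. Given $\bx$, let $t=s$ with probability $3/4$. Let the unit have one neighbor, whose treatment $z$ is a fair bit independent of $(\bx,t)$. Take all outcomes to be zero, the weights constant, $\Phi$ the identity, and
\[
h(\bx,t,z)=(2z-1)\mathbf 1\{t\neq s\}.
\]
Let $G$ consist of all measurable functions with values in $[0,1]$, and let $B_\Phi=1$.

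\textbf{Both inequalities can be equalities at once}. Here $\sigma_Y=0$, $b=0$, and $\ell=\mathbf 1\{t\neq s\}$ for $z\in\{0,1\}$. Hence $\epsilon_F^\eta=1/4$ and $\epsilon_{CF}=1/2$, and Eq.~\eqref{eq:identity} gives $\epsilon_{PEHE}=1$. The density $dQ/dP$ equals $3/2$ on $\{t=s\}$ and $1/2$ on $\{t\neq s\}$. Each event has $P$-probability $1/2$, so $\IPM_G(P,Q)=1/4$. All three members of Eq.~\eqref{eq:main} equal $1/2$, and the constant $2$ is optimal.

\textbf{Test functions must see the treatment}. In this example $P$ and $Q$ have the same marginal on $\mathcal R$. Functions of $r$ alone would therefore give an IPM of zero, although $\epsilon_{CF}>\epsilon_F^\eta$. Under that reading of $G$, Eq.~\eqref{eq:cai} would be false.

\section{CONCLUSION}
The counterfactual loss is the sum of the outcome noise, half the effect error and the mean squared baseline error. Together with the definition of the IPM, this identity proves the bound of Cai et al.\ with the optimal constant.

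\appendix

\section{Proof of Theorem \ref{th:main}}
\begin{proof}
The first inequality is trivial if $\epsilon_{CF}=\infty$, so suppose it is finite. Draw $X\sim p(\bx)$ and $A,A'\sim p(a)$ independently. Given $(X,A,A')=(\bx,a,a')$, draw $Y$ from $p(y(a)|\bx)$. Consider the residual and its two conditional means,
\begin{align*}
U&=h(\Phi(X),A)-Y,\\
V&=\E[U\mid X,A]=h(\Phi(X),A)-m(X,A),\\
W&=\E[U\mid X]=b(X).
\end{align*}
All three are square integrable, since $\E U^2=\epsilon_{CF}$. Then
\begin{equation}\label{eq:tele}
\epsilon_{CF}
=\underbrace{\E U^2-\E V^2}_{\sigma_Y}
+\underbrace{\E V^2-\E W^2}_{\epsilon_{PEHE}/2}
+\E W^2.
\end{equation}
The first difference is $\E\Var(U\mid X,A)=\E\,v(X,A)=\sigma_Y$. For the second, let $V'$ be $V$ with $A'$ in place of $A$. Given $X$, the variables $V$ and $V'$ are independent copies with mean $W$, so $\epsilon_{PEHE}=\E(V-V')^2=2\E V^2-2\E W^2$. This proves Eq.~\eqref{eq:identity}, and $\E W^2\geq0$ gives the first inequality.

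The second inequality is trivial if $\epsilon_F^\eta=\infty$. Otherwise, whether or not $\epsilon_{CF}$ is finite, Assumption \ref{as:test} and the definitions of $P$ and $Q$ give
\[
\epsilon_{CF}-\epsilon_F^\eta=B_\Phi(\E_Pg_*-\E_Qg_*)\leq B_\Phi\IPM_G(P,Q).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:shift}}
\begin{proof}
Replacing $h$ by $h-c$ keeps $\epsilon_{CF}$ finite, leaves $\epsilon_{PEHE}$ and $\sigma_Y$ unchanged, and turns $b$ into $b-c\circ\Phi$. By Eq.~\eqref{eq:identity},
\[
\epsilon_{CF}(h-c)-\sigma_Y
=\tfrac12\epsilon_{PEHE}(h)+\E_{p(\bx)}\big[(b-c\circ\Phi)^2\big].
\]
The last term is nonnegative. It vanishes for $c=b\circ\Psi$, which is admissible because $b$ is square integrable.
\end{proof}

\end{document}
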